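# When does a language model know its own loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that misjudges its own loss is cheap to repair: a better loss predictor exposes a calibration violation, and post-processing removes it. We show that this fails for autoregressive language models as soon as they are asked about two tokens instead of one, and we determine the price.

Calibrating next-token predictions takes one call to the base model per prediction. Calibrating two-token predictions to error $\epsilon$, without raising the log loss, takes $\exp(\tilde\Theta(\epsilon^{-2/3}))$ calls in the worst case, for texts and vocabularies of size $\mathrm{poly}(1/\epsilon)$. The lower bound is unconditional and uses a single efficient test that sees only the prediction. Under standard complexity assumptions, training a new model from scratch does not help, because an accurate model that passes the test can count satisfying assignments modulo 2. The matching upper bound makes the model discard just enough information that its later predictions do not expose errors in its earlier ones. As a consequence, simple loss predictors can beat the self-entropy of every accurate language model of subexponential cost.

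## 1 Introduction

A probabilistic predictor carries an estimate of its own loss, namely the loss it would suffer if labels were drawn from its predictions. Gollakota, Gopalan, Karan, Peale and Wieder [GGK+25] call this the *self-entropy predictor*. They prove that beating it amounts to finding a violation of calibration or multicalibration.

For classifiers this is good news, since violations can be removed with polynomial overhead while the loss only improves [HKRR18]. For most network sizes, minimizing the loss already removes them [BGH+24]. So a well-trained classifier should know its own loss.

One would like to say the same of language models. A language model is a classifier for the next token, and the theory applies to that classifier. But the quantities that users care about span several tokens. Their probabilities are products of next-token probabilities, and each factor is shared by overlapping windows of text. A change that calibrates one window alters the predictions for its neighbors.

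> *How much does it cost to make a language model trustworthy about more than its next token?*

### 1.1 Our contributions

We answer this question for windows of two tokens. Let $p$ be a base model for texts of length $n$ over a vocabulary of size $V$. An *$(\epsilon,\gamma)$-recalibration* of $p$ is a language model whose two-token calibration error is at most $\epsilon$ and whose log loss per token exceeds that of $p$ by at most $\gamma$. Its cost is the number of calls to $p$ that it makes for one next-token prediction. Formal definitions are in Section 2.

**Theorem 1.1.** *Let $\epsilon,\gamma\ge0$, not both zero, and suppose that $M=\min\{\epsilon^{-2/3},\gamma^{-1}\}\ge 2000$.*

1. *There are a data distribution and a base model, with $n=O(M)$ and $V=O(M^2)$, for which every $(\epsilon,\gamma)$-recalibration makes $2^{\Omega(M)}$ calls.*
2. *For every data distribution and base model, some $(\epsilon,\gamma)$-recalibration makes $n\cdot2^{O(M\log^2V)}$ calls.*

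This determines the tradeoff among calibration, accuracy and number of calls, up to logarithmic factors in the exponent.

**An exponential lower bound.** A two-token prediction contains the model's next prediction after every possible first token. We design texts in which these later predictions jointly determine the law of the first token. A calibrated model must act on this information, so what it knows at position $t+1$ forces what it knows at position $t$. Accuracy at the last position, which is easy, then forces knowledge at the first position, which is hard.

The argument also gives a conditional lower bound on the circuit size of arbitrary models, and a cryptographic lower bound for learning from efficiently samplable data (Theorem 3.1).

**A matching post-processing.** Recalibrating the text in blocks of length $m$ leaves errors only at block boundaries, which gives exponent $1/\epsilon$. To do better, we show that a boundary can be made perfectly calibrated by discarding at most $\log V$ nats of information. Either looking ahead improves the log loss enough to pay for this, or there is a place where a boundary causes little error (Theorem 4.1).

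Both bounds reflect the same balance. Ignoring a bias of size $\delta$ once in $m$ positions causes average calibration error $\delta/m$. Exploiting it at all $m$ positions earns about $m\delta^2$ nats. The hard case is $\delta\approx m^{-1/2}$, where $\epsilon\approx m^{-3/2}$.

**Loss prediction.** Suppose we want no prediction-only loss predictor to have advantage above $\alpha$, for any bounded proper loss on two tokens. This takes between $\exp(\Omega(\alpha^{-1/3}))$ and $\exp(\tilde O(\alpha^{-1/2}))$ calls (Theorems 5.1 and 4.1). An exponential lower bound also holds for the log loss alone, against a loss predictor that looks further ahead (Theorem 5.2).

### 1.2 Takeaways from our result

**On two-headed architectures.** For classifiers, [GGK+25] argue that a loss prediction head should have little advantage once training succeeds. For language models, a small separate head can beat the self-entropy of every accurate model of subexponential cost. The head has an easier task because its outputs need not be the conditionals of one distribution over texts.

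**On loss minimization.** Assume the non-uniform exponential time hypothesis. Then there are distributions on which the best model of each size is miscalibrated, at all sizes from polynomial to exponential. So the guarantee of [BGH+24], that only a few sizes are bad, does not extend to two tokens.

**On scope.** The lower bounds are worst-case, and their vocabulary grows polynomially in $1/\epsilon$. Constant vocabularies and top-label confidence calibration remain open. The upper bound counts only calls to the base model, and we make no claim about its running time or sample complexity.

**Organization.** Section 2 gives definitions. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats loss prediction, and Section 6 discusses related work. The remaining proofs are in the appendices.

## 2 Calibration and loss prediction for language models

Let $\mathcal X$ be a finite set of prompts, $\Sigma$ a vocabulary of size $V\ge2$, and $\mathcal D$ a distribution over pairs $(x,y)\in\mathcal X\times\Sigma^n$ with $n\ge2$. We write $\Delta(Z)$ for the distributions on $Z$, $e_z$ for the point mass at $z$, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural.

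A *language model* $r$ assigns a distribution $r(\cdot\mid x,h)\in\Delta(\Sigma)$ to each prompt $x$ and prefix $h$. It may use a random seed that is independent of the data and shared by all prefixes. Expectations include the seed, and tests do not see it. The log loss is
$$L(r)=\frac1n\sum_{t=1}^n\mathbb E\log\frac1{r(y_t\mid x,y_{<t})}.$$
At position $t<n$, the label is $z_t=(y_t,y_{t+1})$ and the *two-token prediction* is
$$P_t(a,b)=r(a\mid x,y_{<t})\,r(b\mid x,y_{<t}a).$$
We write $\operatorname{avg}_t$ for the average over $t=1,\dots,n-1$.

**Definition 2.1 (Calibration).** The two-token calibration error of $r$ is
$$\mathsf{CE}(r)=\operatorname{avg}_t\mathbb E\big\|\mathbb E[e_{z_t}\mid P_t]-P_t\big\|_1.$$
A *test* is a function $c:\Delta(\Sigma^2)\to[-1,1]^{\Sigma^2}$. Its violation is
$$\mathsf{viol}(c,r)=\operatorname{avg}_t\mathbb E\langle c(P_t),e_{z_t}-P_t\rangle.$$

Every test satisfies $\mathsf{viol}(c,r)\le\mathsf{CE}(r)$.

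**Definition 2.2 (Loss prediction, following [GGK+25]).** A loss $\ell(z,P)$ is proper if $P'=P$ minimizes $\mathbb E_{z\sim P}\,\ell(z,P')$ for every $P$. Its *self-entropy predictor* is $\mathsf{SEP}(P)=\mathbb E_{z\sim P}\,\ell(z,P)$. A *prediction-only loss predictor* is a real-valued function $\mathsf{LP}(P)$, and its advantage is
$$\mathsf{adv}(\mathsf{LP})=\operatorname{avg}_t\mathbb E\big[(\ell(z_t,P_t)-\mathsf{SEP}(P_t))^2-(\ell(z_t,P_t)-\mathsf{LP}(P_t))^2\big].$$

Expanding the squares gives
$$\mathsf{adv}(\mathsf{SEP}+f)=\operatorname{avg}_t\mathbb E\big[2f\cdot(\ell-\mathsf{SEP})-f^2\big].\tag{2.1}$$

**Definition 2.3 (Post-processing).** A model $r$ is a *post-processing of $p$ with $Q$ calls* if $r(\cdot\mid x,h)$ can be computed from $h$, the seed, and at most $Q$ adaptively chosen vectors $p(\cdot\mid x,h')$. The computation may depend arbitrarily on $\mathcal D$ and may take unbounded time.

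Two baselines are useful for comparison. With one call, we can output the law of $y_t$ given $p(\cdot\mid x,y_{<t})$. This is perfectly calibrated for the next token, and its log loss is at most that of $p$. With $V+1$ calls, a separate head can do the same for the two-token prediction of $p$. That head need not be the two-token prediction of any language model.

## 3 The cost of two-token calibration

Fix an integer $j\ge1$ and set
$$n=j+1,\qquad \delta=\frac1{32\sqrt j},\qquad \epsilon_j=\frac{\delta}{100j}=\frac{j^{-3/2}}{3200},\qquad\gamma_j=\frac1{2000j}.$$
Call $r$ *accurate* if $L(r)\le L(p)+\gamma_j$.

Let $C(j)$ be the circuit size needed to compute the parity of the number of satisfying assignments of a CNF formula with $j$ variables, each occurring at most three times. This is not polynomially bounded unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ [VV86]. Under the non-uniform exponential time hypothesis, it is $2^{\Omega(j)}$ for infinitely many $j$ [IPZ01, CIKP08]. The *size* of a model is that of a Boolean circuit that outputs its next-token probabilities in binary.

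**Theorem 3.1.** *For each statement below there are $\mathcal D$, $p$ and a test $c$ satisfying it, with $V=O(j^2)$ and $c$ computable in $\mathrm{poly}(j)$ arithmetic operations.*

1. *(Calls.) Every accurate post-processing $r$ of $p$ with fewer than $2^j$ calls has $\mathsf{viol}(c,r)>\epsilon_j$.*
2. *(Size.) The model $p$ has size $\mathrm{poly}(j)$, and every accurate model $r$ of size at most $C(j)/\mathrm{poly}(j)$ has $\mathsf{viol}(c,r)>\epsilon_j$.*
3. *(Learning.) Assume that one-way functions exist. Here $\mathcal D$ and $p$ depend on a random key, given which they can be sampled and evaluated in polynomial time. Consider any polynomial-time learner that receives samples, calls $p$, and outputs a circuit $r$ that may also call $p$. The probability that $r$ is accurate and has $\mathsf{viol}(c,r)\le\epsilon_j$ is $O(1/j)$.*

Part 1 with $j=\lfloor M/2000\rfloor$ gives Theorem 1.1(1). The proof of Theorem 3.1 is in Appendix A and rests on two lemmas. Lemma 3.4 shows that the test detects a model that makes poor use of its own later predictions. Lemma 3.5 shows that an accurate model that makes good use of them solves a hard problem.

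### 3.1 Hiding a tree in a text

Let $k\ge1$, and let $\mathbb F$ be the field of size $d=2^w\ge25jk$. Theorem 3.1 uses $k\le3$ and the smallest such $d$. Fix a surjective map $\Gamma$ from the polynomials of degree at most $k$ over $\mathbb F$ onto $\mathbb F$.

**Definition 3.2 (Polynomial tree).** A polynomial tree assigns a *secret* $s(\omega)\in\mathbb F$ to every string $\omega$ over $\mathbb F$ of length at most $j$. For $|\omega|<j$, the map $g_\omega(a)=s(\omega a)$ must be a polynomial of degree at most $k$, and $s(\omega)=\Gamma(g_\omega)$.

Each prompt $x$ will determine a polynomial tree $s_x$. Let $S=\{0,1\}\times\{0,1\}^w$. Identifying $\mathbb F$ with $\{0,1\}^w$, define
$$\chi_s(\sigma_0,\sigma')=(-1)^{\sigma_0+\langle s,\sigma'\rangle}\qquad(s\in\mathbb F).$$
Under the uniform distribution on $S$, these functions are orthonormal and have mean zero.

**The data.** The vocabulary is $\Sigma=S\times\mathbb F$, and we write $y_t=(\sigma_t,a_t)$. The secret at position $t$ is $s_t=s_x(a_1\cdots a_{t-1})$. Given $x$ and $y_{<t}$, the symbol $a_t$ is uniform, and independently
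$$\Pr[\sigma_t=\sigma]=\frac{1+\delta_t\chi_{s_t}(\sigma)}{|S|},\qquad\text{where }\delta_1=\dots=\delta_j=\delta\text{ and }\delta_n=1.$$
So the text follows a random path down the tree. It carries a weak signal about each internal secret and a strong signal about the leaf.

**The base model.** The model $p$ predicts the uniform distribution at positions $1,\dots,j$, and the true conditional distribution at position $n$. It needs only the secrets at the leaves.

### 3.2 The test

Let $\Pi$ be Euclidean projection onto $\Delta(\mathbb F)$. It has the form $\Pi(A)_s=\max\{A_s-\lambda,0\}$ for a scalar $\lambda$, and it satisfies
$$\langle A-\Pi(A),\,u-\Pi(A)\rangle\le0\quad\text{for all }u\in\Delta(\mathbb F).\tag{3.1}$$

We first turn estimates of the children's secrets into an estimate of the parent's secret. The model decides where its errors fall, so we need a guarantee for every pattern of errors. We also cannot afford to lose a constant factor, since it would compound over $j$ levels.

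Given vectors $(\bar v_a)_{a\in\mathbb F}$ in $\mathbb R^{\mathbb F}$, define
$$A_s=\max_{g:\,\Gamma(g)=s}\operatorname{avg}_a\bar v_a(g(a)),\qquad\mathsf{Dec}(\bar v)=\Pi(A).$$
For constant $k$, enumeration computes this in $\mathrm{poly}(d)$ operations.

**Claim 3.3.** *For all vectors $\bar v_a$ and every polynomial $g$ of degree at most $k$,*
$$\|\mathsf{Dec}(\bar v)-e_{\Gamma(g)}\|^2\le\operatorname{avg}_a\|\bar v_a-e_{g(a)}\|^2+k/d.$$

*Proof.* Let $u=\Pi(A)$, let $g^s$ attain $A_s$, and put $\xi_a=\sum_su_se_{g^s(a)}$. Distinct polynomials agree on at most $k$ points, so $\operatorname{avg}_a\|\xi_a\|^2\le\|u\|^2+k/d$. Also $\operatorname{avg}_a\langle\bar v_a,\xi_a\rangle=\langle A,u\rangle$. Expanding $\|\bar v_a-\xi_a\|^2\ge0$ therefore gives
$$\operatorname{avg}_a\|\bar v_a\|^2\ge2\langle A,u\rangle-\|u\|^2-k/d.$$
Let $s=\Gamma(g)$. Since $\operatorname{avg}_a\bar v_a(g(a))\le A_s$,
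$$\operatorname{avg}_a\|\bar v_a-e_{g(a)}\|^2\ge2\langle A,u-e_s\rangle-\|u\|^2+1-k/d.$$
By (3.1), $\langle A,u-e_s\rangle\ge\langle u,u-e_s\rangle$. So the right side is at least $\|u-e_s\|^2-k/d$. ∎

For a next-token prediction $\pi\in\Delta(\Sigma)$, let $\hat\pi_s=\mathbb E_{(\sigma,a)\sim\pi}\chi_s(\sigma)$. We regard
$$v(\pi)=\Pi(\hat\pi/\delta)$$
as its belief about the secret.

Now let $P\in\Delta(\Sigma^2)$ have first marginal $\pi$, and let $\pi_{\sigma,a}$ be its conditional law of the second token given first token $(\sigma,a)$. Take $\pi_{\sigma,a}$ to be uniform if $\pi(\sigma,a)=0$. Define
$$v(P)=v(\pi),\qquad\bar v_a=\operatorname{avg}_{\sigma\in S}v(\pi_{\sigma,a}),\qquad u(P)=\mathsf{Dec}(\bar v).$$
Thus $v(P)$ is what the model says about the current secret, and $u(P)$ is what its later predictions imply. On a label $z$ whose first token is $(\sigma,a)$, the test is
$$c(P)_z=\frac12\sum_{s\in\mathbb F}\big(u(P)_s-v(P)_s\big)\chi_s(\sigma).$$
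This lies in $[-1,1]$ because $u(P)$ and $v(P)$ are distributions.

Write $v_t=v(r(\cdot\mid x,y_{<t}))$ for $t\le n$, and $u_t=u(P_t)$ for $t\le j$. Define
$$\mathsf{gain}(r)=\operatorname{avg}_t\mathbb E\big[\|v_t-e_{s_t}\|^2-\|u_t-e_{s_t}\|^2\big].$$

**Lemma 3.4.** *Every model $r$ satisfies*
$$\mathsf{viol}(c,r)\ge\frac\delta4\Big(\mathsf{gain}(r)+\operatorname{avg}_t\mathbb E\|u_t-v_t\|^2\Big).$$

*Proof.* Fix $t\le j$ and condition on $x$, $y_{<t}$ and the seed. Let $\pi$ be the prediction for $y_t$. The vector $(\chi_s(\sigma_t))_s$ has mean $\delta e_{s_t}$. Hence the conditional mean of $\langle c(P_t),e_{z_t}-P_t\rangle$ is
$$\frac\delta2\langle u_t-v_t,\,e_{s_t}-\hat\pi/\delta\rangle\ \ge\ \frac\delta2\langle u_t-v_t,\,e_{s_t}-v_t\rangle,$$
by (3.1). Now apply $2\langle u-v,e-v\rangle=\|v-e\|^2-\|u-e\|^2+\|u-v\|^2$ and average. ∎

The model's *first guess* is the $s$ that maximizes $\hat\pi_s$, where $\pi$ is its prediction for $y_1$. Ties are broken in a fixed order.

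**Lemma 3.5.** *Suppose that $r$ is accurate and $\mathsf{gain}(r)\le1/(25j)$. Then its first guess equals the root secret $s_1$ with probability at least $2/3$.*

*Proof.* Let $R_t=\mathbb E\|v_t-e_{s_t}\|^2$. Any two distributions are at squared distance at most 2.

*The last position.* Let $q_t$ and $\pi_t$ be the true and predicted laws of $y_t$ given $(x,y_{<t})$. For $t\le j$, the KL divergence of $q_t$ from uniform is at most its $\chi^2$ divergence, which is $\delta^2$. So accuracy implies
$$\sum_{t=1}^n\mathbb E\,\mathrm{KL}(q_t\|\pi_t)\le\beta:=j\delta^2+n\gamma_j.$$
By the inequalities of Pinsker and Markov, $\|\pi_n-q_n\|_1\le1/3$ except with probability $18\beta$. When this holds, coordinate $s_n$ of $\hat\pi_n$ is at least $2/3$ and all other coordinates are at most $1/3$. After division by $\delta$ the gap exceeds 1, so $v_n=e_{s_n}$. Therefore $R_n\le36\beta$.

*One step up the tree.* Fix $t\le j$ and condition on $x$, $y_{<t}$ and the seed. Since $L(r)$ is finite, $\pi_t$ almost surely has full support. So the conditionals $\pi_{\sigma,a}$ of $P_t$ are the model's actual predictions at position $t+1$.

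Let $g$ be the polynomial at the current node, so that $s_t=\Gamma(g)$ and $s_{t+1}=g(a_t)$. Put $\mu_\sigma=1+\delta\chi_{s_t}(\sigma)$, and note that $\operatorname{avg}_\sigma1/\mu_\sigma=1/(1-\delta^2)$. For each $a$, the triangle inequality and Cauchy–Schwarz give
$$(1-\delta^2)\,\|\bar v_a-e_{g(a)}\|^2\le\operatorname{avg}_\sigma\mu_\sigma\|v(\pi_{\sigma,a})-e_{g(a)}\|^2.$$
Averaged over $a$, the right side is exactly the conditional mean of $\|v_{t+1}-e_{s_{t+1}}\|^2$. Claim 3.3 then yields
$$\mathbb E\|u_t-e_{s_t}\|^2\le R_{t+1}+2\delta^2+k/d.$$

*The root.* Summing over $t\le j$ gives $j\cdot\mathsf{gain}(r)\ge R_1-R_n-2j\delta^2-jk/d$. Since $n\le2j$,
$$R_1\le j\cdot\mathsf{gain}(r)+38j\delta^2+36n\gamma_j+\frac{jk}d\le\frac1{25}+\frac{38}{1024}+\frac{72}{2000}+\frac1{25}<\frac16.$$
The projection $\Pi$ preserves the weak order of coordinates. So if the first guess is some $s\ne s_1$, then $v_1(s)\ge v_1(s_1)$, which forces $\|v_1-e_{s_1}\|^2\ge1/2$. By Markov's inequality, this has probability at most $1/3$. ∎

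## 4 A matching post-processing

We now return to arbitrary data distributions and base models.

**Theorem 4.1.** *For every $\mathcal D$, $p$ and integer $m\ge1$, there are post-processings $r$ and $r'$ of $p$, each with at most $nV^{2m}$ calls, such that:*

1. *$L(r)\le L(p)$ and $\mathsf{CE}(r)\le2\sqrt{\log V}/m^{3/2}$. Moreover, for every proper loss with values in $[0,1]$, every prediction-only loss predictor for $r$ has advantage at most $(\log V)/m^2$.*
2. *$L(r')\le L(p)+(\log V)/m$ and $\mathsf{CE}(r')=0$.*

Theorem 1.1(2) follows by taking $m=\lceil(4\log V)^{1/3}\epsilon^{-2/3}\rceil$ in the first part or $m=\lceil(\log V)/\gamma\rceil$ in the second.

We write $H$ and $I$ for Shannon entropy and mutual information. The following claim removes everything that a variable $T$ says about one token, while losing little of $T$. The polytope argument is known from work on perfect privacy [RG21], and we include it for completeness.

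**Claim 4.2 (Masking).** *Let $J,T,Y$ be finitely supported random variables with $Y\in\Sigma$. There is a finitely supported $W$, generated from $(J,T)$ and independent randomness, such that*
$$I(Y;W\mid J)=0\qquad\text{and}\qquad H(T\mid J,W)\le\log V.$$

*Proof.* Condition on $J$. Let $\mu$ be the law of $T$, and let $\nu_\theta$ be the law of $Y$ given $T=\theta$. Consider the nonnegative vectors $\mu'$ on the support of $\mu$ that satisfy
$$\sum_\theta\mu'(\theta)\nu_\theta=\sum_\theta\mu(\theta)\nu_\theta.$$
They form a polytope of probability vectors that contains $\mu$. It is defined by $V$ equations, so each vertex has at most $V$ nonzero entries.

Write $\mu=\sum_i\lambda_i\mu_i$ as a convex combination of vertices, and set $\Pr[W=i\mid T=\theta]=\lambda_i\mu_i(\theta)/\mu(\theta)$. Given $W=i$, the variable $T$ has law $\mu_i$ and so takes at most $V$ values. The law of $Y$ given $W=i$ is $\sum_\theta\mu_i(\theta)\nu_\theta$, which does not depend on $i$. ∎

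**The construction.** Split the positions into consecutive blocks $B_1,\dots,B_K$ of length $m$, where the last may be shorter. Then $K-1\le(n-1)/m$. Let $b_i$ be the first position of $B_i$, and let $b_0=1$.

Let $T_i$ be the table of all predictions $p(\cdot\mid x,h)$ such that $h$ extends $y_{<b_{i-1}}$ and $|h|+1\in B_i$. Computing it takes at most $V^{2m}$ calls. It is available from position $b_{i-1}$ onward, and it contains every prediction that $p$ will make in $B_i$.

We define features $W_1,\dots,W_K$ and switching positions $\tau_i\in B_i$ for $i<K$. Start with $W_1=T_1$. Given $W_{\le i}$, put $J_i=(y_{<b_i},W_{\le i})$. For $i<K$ there are two cases, and which one holds depends only on $\mathcal D$ and $p$.

- **Unmasked case:** $I(y_{B_i};T_{i+1}\mid J_i)\le2\log V$. Set $W_{i+1}=T_{i+1}$. Let $\tau_i$ be the $t\in B_i$ that minimizes $I(y_t;T_{i+1}\mid y_{<t},W_{\le i})$.
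- **Masked case:** $I(y_{B_i};T_{i+1}\mid J_i)>2\log V$. Obtain $W_{i+1}$ by applying Claim 4.2 to $(J_i,T_{i+1},y_{b_i})$ with a fresh part of the seed. Set $\tau_i=b_i$.

By the chain rule in the first case and Claim 4.2 in the second,
$$I(y_{\tau_i};W_{i+1}\mid y_{<\tau_i},W_{\le i})\le\frac{2\log V}m,\tag{4.1}$$
and the left side is zero in the masked case.

The model starts to use $W_{i+1}$ just after position $\tau_i$. With $\kappa(t)=1+|\{i:\tau_i<t\}|$, define
$$r(\cdot\mid x,y_{<t})=\Pr[\,y_t=\cdot\mid y_{<t},W_{\le\kappa(t)}\,].$$
Conditional laws on null events, here and in the masking step, are fixed arbitrarily. The feature $W_{i+1}$ is computed from $y_{<b_i}$, the seed and $T_1,\dots,T_{i+1}$. So $r$ is a post-processing with at most $KV^{2m}\le nV^{2m}$ calls.

**Lemma 4.3.** *Let $D_t=\|\mathbb E[e_{z_t}\mid P_t]-P_t\|_1$. If $t$ is not a switching position, then $D_t=0$ almost surely. If $t=\tau_i$, then $\mathbb ED_t^2$ is at most twice the left side of (4.1).*

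*Proof.* The features $W_{\le\kappa(t+1)}$ are computed without reading $y_t$, because $\tau_i\le t$ implies $b_i\le t$. They are therefore the same for every hypothetical value $a$ of $y_t$, and
$$P_t(a,b)=\Pr[y_t=a\mid y_{<t},W_{\le\kappa(t)}]\cdot\Pr[y_{t+1}=b\mid y_{<t},\,y_t=a,\,W_{\le\kappa(t+1)}].$$
So $P_t$ is a function of $Z=(y_{<t},W_{\le\kappa(t+1)})$. The true law of $z_t$ given $Z$ has the same second factor. Hence
$$\big\|\mathbb E[e_{z_t}\mid Z]-P_t\big\|_1=\big\|\Pr[y_t=\cdot\mid Z]-\Pr[y_t=\cdot\mid y_{<t},W_{\le\kappa(t)}]\big\|_1.$$
This vanishes when $\kappa(t+1)=\kappa(t)$. When $t=\tau_i$, Pinsker's inequality bounds its mean square by twice the left side of (4.1). By Jensen's inequality, conditioning on $P_t$ in place of $Z$ can only decrease the mean square. ∎

**Lemma 4.4.** *$L(r)\le L(p)$.*

*Proof.* Let $L_i(\cdot)$ denote expected total log loss on $B_i$, and let $U_i=H(y_{B_i}\mid J_i)$. Let $\eta_i=1$ if $W_i$ is masked and $\eta_i=0$ otherwise, with $\eta_1=\eta_{K+1}=0$.

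The table $T_i$ and the prefix $y_{<b_i}$ determine the distribution that $p$ assigns to $y_{B_i}$. So $H(y_{B_i}\mid J_i,T_i)\le L_i(p)$, and
$$U_i\le H(y_{B_i}\mid J_i,T_i)+H(T_i\mid J_i)\le L_i(p)+\eta_i\log V.\tag{4.2}$$
Since $\kappa(t)\ge i$ on $B_i$, we always have
$$L_i(r)=\sum_{t\in B_i}H(y_t\mid y_{<t},W_{\le\kappa(t)})\le U_i.\tag{4.3}$$

Suppose that $W_{i+1}$ is masked. The model uses it at every position of $B_i$ except the first, and it is independent of the first token given $J_i$. Therefore
$$L_i(r)=H(y_{B_i}\mid J_i,W_{i+1})\le H(y_{B_i}\mid J_i,T_{i+1})+\log V\le U_i-\log V.$$
The last step uses the condition that defines the masked case.

In all cases, $L_i(r)\le L_i(p)+(\eta_i-\eta_{i+1})\log V$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 4.1.* At most a $1/m$ fraction of the positions $t<n$ are switching positions. Lemma 4.3 and (4.1) give
$$\mathsf{CE}(r)=\operatorname{avg}_t\mathbb ED_t\le\frac{2\sqrt{\log V}}{m^{3/2}},\qquad\operatorname{avg}_t\mathbb ED_t^2\le\frac{4\log V}{m^2}.$$
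A loss with values in $[0,1]$ satisfies $|\mathbb E[\ell-\mathsf{SEP}\mid P_t]|\le D_t/2$. By (2.1), every advantage is then at most $\operatorname{avg}_t\mathbb ED_t^2/4$. Together with Lemma 4.4, this proves part 1.

For $r'$, mask in every block. Lemma 4.3 gives $\mathsf{CE}(r')=0$. Inequalities (4.2) and (4.3) still hold, so the total excess loss is at most $(K-1)\log V\le n(\log V)/m$. ∎

## 5 Loss prediction for language models

A binary classifier can efficiently be made to know its own loss for all 1-Lipschitz proper losses at once, given a weak agnostic learner for the loss predictors [GGK+25, Section 5]. For language models this fails with $O(j)$ explicit losses and one fixed loss predictor for each.

**Theorem 5.1.** *In each setting of Theorem 3.1, there are $d=O(j)$ proper losses $\ell_s$ with values in $[0,1]$, and efficient prediction-only loss predictors $\mathsf{LP}_s$, with the following property. The theorem remains true with $\max_s\mathsf{adv}(\mathsf{LP}_s)$ in place of $\mathsf{viol}(c,r)$, and with $\delta^2/(900jd)=\Omega(j^{-3})$ in place of $\epsilon_j$.*

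Knowing a single loss imposes only one equation on each prediction, which is too little for the argument of Section 3. We can still handle the log loss alone by spreading each secret over $d$ positions. In the next theorem the label is one token, the self-entropy is the Shannon entropy of the next-token prediction, and the advantage is averaged over all $n$ positions.

**Theorem 5.2.** *For every $j$ there are $\mathcal D$ and $p$, with $V=O(j)$ and $n=O(j^2)$, a number $\rho=\Theta(j^{-4})$, and an efficient predictor $\mathsf{LP}$ of the log loss with the following properties.*

1. *$\mathsf{LP}$ sees only the prefix and the model's predictions at $O(j^2)$ continuations of it.*
2. *For every post-processing $r$ with fewer than $2^j/V$ calls and $L(r)\le L(p)+\rho$, it has advantage $\Omega(j^{-10})$.*

Both proofs are in Appendix B.

## 6 Related work

**Outcome indistinguishability.** The closest earlier result is due to Dwork, Kim, Reingold, Rothblum and Yona [DKR+21]. They show that size-$s$ tests that see an input and its prediction can be passed by a predictor of size $O(s/\epsilon^2)$. For tests that also query the predictor at $q$ other inputs, they give an upper bound of $s\cdot q^{O(1/\epsilon^2)}$. They prove lower bounds for such tests assuming the hardness of clique counting or of $\mathsf{PSPACE}$. We take from them the idea of forcing a predictor through successive levels of a self-reducible problem.

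Our test belongs to the class that is cheap in their setting, since it sees only one prediction. The later predictions reach it through the chain rule. It cannot correct errors by querying fresh inputs, and the model can tailor its later predictions to each hypothetical label. Claim 3.3 addresses the first obstacle, and the weak signals address the second. The resulting bound on calls is unconditional and has a matching exponent.

**Multiclass calibration.** Strong notions of multiclass calibration have costs that are exponential in the number of classes [GHR24, HV25]. Those bounds involve very rich families of tests. Ours holds for a single efficient test, which a classifier with $V^2$ classes can pass with polynomial overhead by boosting [HKRR18, GKSZ22].

**Calibration of language models.** Entropy calibration asks that the entropy of generated responses match the log loss on real ones [BCK+20, CVL25, ECRS26]. It imposes no requirement on the predictions made from every real prefix, so our bounds do not apply to it. Nakkiran et al. [NBG+25] relate the calibration of whole responses to local optimality of the loss, and ask which corrections are easy to implement token by token. We show that correcting all overlapping windows together can be hard, even though each window alone is easy. Cao and Vempala [CV25] show that next-token training fools bounded tests on windows of text. Their tests do not see the model's predictions.

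**Hardness for autoregressive models.** Conditional probabilities of simple sequence distributions can be hard to compute [LJL+21, PR26]. Such results rule out matching a given distribution. Calibration is a much weaker requirement, since it normally lets a predictor ignore whatever it cannot compute. Our trees are built from secret sharing [Sha79] and the sumcheck protocol [LFKN92].

## A Proof of Theorem 3.1

Call $r$ *good* if it is accurate and $\mathsf{gain}(r)\le1/(25j)$. By Lemma 3.4, every accurate model with $\mathsf{viol}(c,r)\le\epsilon_j$ is good. So it suffices to rule out good models in each setting.

### A.1 Calls

Let $\Gamma(g)$ be the coefficient of $a^k$ in $g$. Choose the root secret uniformly. Then, going down the tree, choose each $g_\omega$ uniformly subject to $\Gamma(g_\omega)=s(\omega)$. The prompt is the table of leaf secrets, which determines the tree.

**Claim A.1.** *If an algorithm adaptively reads fewer than $(k+1)^j$ leaves, then its output is independent of the root secret.*

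*Proof.* First fix a set of fewer than $(k+1)^j$ leaves. We show by induction on $j$ that their secrets are jointly independent of the root secret. For $j=0$ the set is empty.

For $j\ge1$, call a child of the root heavy if at least $(k+1)^{j-1}$ of the chosen leaves lie in its subtree. There are at most $k$ heavy children. Their secrets are jointly uniform for every value of the root secret, because the $k$ lower coefficients of the root polynomial are uniform. Given the secrets of all the children, the subtrees are independent. By induction, the law of the chosen leaves under any other child does not depend on that child's secret. This completes the induction.

Now fix the algorithm's randomness. Each transcript occurs exactly when a fixed set of fewer than $(k+1)^j$ leaves takes fixed values. So its probability is the same for every root secret. ∎

A call to $p$ can be answered by reading at most one leaf. With fewer than $(k+1)^j$ calls, the first guess is therefore correct with probability $1/d<2/3$. By Lemma 3.5, the model is not good. Taking $k=1$ proves part 1.

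If the test need not be efficient, we may instead take any power of two $d\ge(25j)^2$ and $k=\lfloor d/(25j)\rfloor$. The bound then becomes $d^{j/2}=V^{\Omega(j)}$ calls.

### A.2 Size

The prompt $x$ is a CNF formula with $j$ variables, each occurring at most three times. Represent a literal by $X_i$ or $1-X_i$, and define over $\mathbb F$
$$f_x(X)=\prod_{\text{clauses }\varphi}\Big(1-\prod_{l\in\varphi}(1-l(X))\Big),\qquad s_x(\omega)=\sum_{b\in\{0,1\}^{j-|\omega|}}f_x(\omega b).$$
The polynomial $f_x$ has degree at most 3 in each variable. So $s_x$ is a polynomial tree with $k=3$ and $\Gamma(g)=g(0)+g(1)$. A leaf secret is one evaluation of $f_x$, so $p$ has size $\mathrm{poly}(j)$. Since $\mathbb F$ has characteristic 2, the root secret is the parity of the number of satisfying assignments.

Suppose that every distribution on prompts admits a good model of size at most $N$. Apply Lemma 3.5 and fix the best seed. Then every distribution admits a circuit of size $N\cdot\mathrm{poly}(j)$ that computes the parity with probability at least $2/3$.

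By the minimax theorem, some distribution over such circuits is correct on each formula with probability at least $2/3$. There are $2^{O(j\log(2j))}$ formulas. By Hoeffding's inequality and a union bound, some majority of $O(j\log(2j))$ of these circuits is correct on all of them. Hence $C(j)\le N\cdot\mathrm{poly}(j)$.

So when $N\le C(j)/\mathrm{poly}(j)$, for a suitable polynomial, some distribution on prompts admits no good model of size at most $N$. This proves part 2.

### A.3 Learning

One-way functions yield a pseudorandom function $F$ with values in $\mathbb F$ and security parameter $j$ [GGM86, HILL99]. Let $x$ be uniform on $\{0,1\}^j$, take $k=1$ and $\Gamma$ as in Appendix A.1, and set
$$s_x(\emptyset)=F(x,\mathrm{root}),\qquad s_x(\omega a)=s_x(\omega)\cdot a+F(x,\omega).$$
Sampling from $\mathcal D$ and evaluating $p$ each take $O(j)$ evaluations of $F$.

Suppose that the learner outputs a good model with probability $\zeta$. A distinguisher with oracle access to $F$ runs the learner, draws a fresh prompt, and accepts if the first guess equals the root secret. By Lemma 3.5, it accepts with probability at least $2\zeta/3$.

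Now let $F$ be truly random. The trees of distinct prompts are then independent, and each has the law in Appendix A.1. Except with negligible probability, training did not touch the fresh prompt. The output circuit makes $\mathrm{poly}(j)$ calls, which is fewer than $2^j$ for large $j$. By Claim A.1, the distinguisher accepts with probability at most $1/d+\mathrm{negl}(j)$. Pseudorandomness gives $\zeta=O(1/j)$, which proves part 3. ∎

## B Proofs from Section 5

### B.1 Proof of Theorem 5.1

For a label $z$ with first token $(\sigma,a)$, let $b_s(z)=(1+\chi_s(\sigma))/2\in\{0,1\}$. Let $\theta_s=\mathbb E_{z\sim P}\,b_s(z)$, and define
$$\ell_s(z,P)=\tfrac13\big((b_s(z)-\theta_s)^2+2b_s(z)\big).$$
This loss is proper and takes values in $[0,1]$. It satisfies
$$\ell_s-\mathsf{SEP}_s=h_s\cdot(b_s-\theta_s),\qquad\text{where }h_s=1-\tfrac23\theta_s\ge\tfrac13.$$
Set $\mathsf{LP}_s=\mathsf{SEP}_s+f_s$ with $f_s=\delta\,(u(P)_s-v(P)_s)/(18h_s)$. Then
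$$\sum_s2f_s\cdot(\ell_s-\mathsf{SEP}_s)=\frac\delta9\langle c(P),e_z-P\rangle,\qquad\sum_sf_s^2\le\frac{\delta^2}{36}\|u(P)-v(P)\|^2.$$
By (2.1) and Lemma 3.4,
$$\sum_s\mathsf{adv}(\mathsf{LP}_s)\ge\frac{\delta^2}{36}\,\mathsf{gain}(r).$$
So an accurate model with $\max_s\mathsf{adv}(\mathsf{LP}_s)\le\delta^2/(900jd)$ is good, and Appendix A applies. ∎

### B.2 Proof of Theorem 5.2

**The instance.** Use the random tree of Appendix A.1 with $k=1$ and $d=O(j)$, and let $\Sigma=\mathbb F$. The text has $j$ rounds. Round $t$ consists of $d$ *flags* in $\{0,1\}$, indexed by $i\in\mathbb F$, followed by a uniform $a_t\in\mathbb F$. A final token equals the leaf secret $s_{j+1}$. So $n=j(d+1)+1$.

Let $\rho=c_0/n^2$ for a small constant $c_0$. Given the prompt and the past, flag $i$ of round $t$ is 1 with probability $\rho(1+\mathbf 1[s_t=i])$. The base model predicts $\mathrm{Ber}(\rho)$ for flags and is exact elsewhere. Its total KL divergence from the data is at most $2j\rho$. Hence that of $r$ is at most $\beta=3n\rho$.

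**Beliefs.** Call a prefix *quiet* if all its flags are 0. The whole text is quiet except with probability $2n\rho$. Fix $x$, the seed and $a_1,\dots,a_j$, and consider the quiet prefixes that they determine.

At flag $(t,i)$, let $\pi$ be the model's prediction and let $\lambda=\log(\pi(0)/\pi(1))$. This is almost surely finite, since $L(r)$ is. Call the flag *usable* if $\lambda\ge1$. If a usable flag is 1 with probability $\theta$, then its expected log loss minus $H(\pi)$ equals
$$\lambda(\theta-\tilde\theta),\qquad\text{where }\tilde\theta=\frac{H(\pi)+\log\pi(0)}{\lambda}.$$

At usable flags, let $v_t(i)$ be $\tilde\theta/\rho-1$ clipped to $[0,1]$. At other flags, let $v_t(i)=0$. Let $v_{j+1}$ be the prediction for the final token. Let $u_t$ be the output of $\mathsf{Dec}$ on the $d$ vectors $v_{t+1}$ obtained by varying $a_t$. Computing $u_t$ takes at most $d^2$ predictions, all at continuations of the current quiet prefix.

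**The loss predictor.** At a usable flag $(t,i)$ with a quiet prefix, output
$$H(\pi)+\rho\,\frac{u_t(i)-v_t(i)}\lambda.$$
Everywhere else, output the self-entropy.

At such a flag, abbreviate $u=u_t(i)$, $v=v_t(i)$ and $b=\mathbf 1[s_t=i]$. Since $u\in[0,1]$, clipping gives $(u-v)(\theta-\tilde\theta)\ge\rho(u-v)(b-v)$. By (2.1) and $\lambda\ge1$, the conditional advantage is at least
$$\rho^2\big[2(u-v)(b-v)-(u-v)^2\big]=\rho^2\big[(v-b)^2-(u-b)^2\big].$$
The last bracket lies in $[-1,1]$.

**Summing over positions.** At an unusable flag, $\pi(0)<3/4$. By Pinsker's inequality, such a flag contributes $\Omega(1)$ to the KL divergence. So the expected number of flags that are unusable or have a non-quiet prefix is at most $2n^2\rho+O(\beta)=O(c_0)$.

Let $R_t=\mathbb E\|v_t-e_{s_t}\|^2$. Claim 3.3 gives $\mathbb E\|u_t-e_{s_t}\|^2\le R_{t+1}+1/d$. Summing over all flags,
$$n\cdot\mathsf{adv}(\mathsf{LP})\ge\rho^2\big(R_1-R_{j+1}-j/d-O(c_0)\big).$$

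Every distribution $\pi$ satisfies $\|\pi-e_s\|^2\le2\log(1/\pi(s))$. Hence $R_{j+1}\le2\beta+4n\rho=O(c_0)$.

The vector $v_1$ is computed from $d$ predictions of $r$, and so from fewer than $2^j$ leaves. By Claim A.1 it is independent of the uniform secret $s_1$, which gives $R_1\ge1-1/d$.

Since $d\ge25j$, a small enough $c_0$ gives $\mathsf{adv}(\mathsf{LP})\ge\rho^2/(2n)=\Omega(j^{-10})$. ∎
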